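# How Much of the Noise Must Be Shared in Federated Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated Langevin algorithm makes its Gaussian noise known to the devices, either by broadcasting it or through a shared seed. We ask how far this noise can be compressed. For smooth targets on $\mathbb R^d$ satisfying a log Sobolev inequality, we show that if $r$ random bits influence the messages, then the optimal communication cost is $\exp(\tilde\Theta(\sqrt d\,4^{-r/d}))$, up to polynomial factors. Polynomial communication therefore becomes possible at $r=(\frac14+o(1))\,d\log_2 d$. For algorithms that access the losses through values and gradients, such as Langevin-MARINA, the threshold doubles to $\frac12 d\log_2 d+O(d)$. The upper bounds allow nonconvex losses. The lower bounds hold for strongly convex losses, even when the server has unlimited private randomness for its output.

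## 1 Introduction

In Bayesian federated learning, $n$ devices hold losses $F_1,\dots,F_n$, and a server must draw a sample from $\pi\propto\exp(-F)$, where $F$ is the average loss. Sun, Salim and Richtárik [1] solve this problem under a log Sobolev inequality (LSI) with Langevin-MARINA, which adds Gaussian noise to the compressed optimizer MARINA [2]. They observe that the noise has to reach the devices, and suggest compressing it or generating it from a common seed.

Either remedy reduces the number of random bits that the devices see. This raises a quantitative question: *how many are needed, and what is the price of using fewer?*

The question is not about the entropy of the output. Once communication has ended, the server may use as much randomness as it likes. A Gaussian target, for instance, needs no shared noise, because the devices can upload their quadratic losses. We determine how much is needed for the class of targets considered in [1].

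### 1.1 Related Work

Federated samplers that compress messages include [1, 3, 4, 5], and [6] reduces the number of rounds. In the centralized setting, $\tilde O(\sqrt d)$ gradient queries suffice under LSI [7], and recent algorithms use $d^{o(1)}$ queries [8, 9]. These works treat randomness as free.

The closest work on our question is Cuff's trade-off between common randomness and communication for simulating a memoryless channel [10]. It concerns many independent copies of one finite problem, whereas we need a single sample from a law whose description is split among devices. Random bits for Monte Carlo integration are counted in [11], and our lower bound for gradient methods uses the fooling-function argument of that literature. Generators for space-bounded computation [12] suggest that $O(d\log d)$ bits should suffice. They give neither the constant nor a lower bound, and say nothing about shorter seeds. We know of no earlier lower bound on the shared randomness of federated sampling. Table 1 compares the results.

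Our proofs borrow several ideas. We shorten the seed by Newman's argument [13]. We count eigenvalues by hypercontractivity, following Wang and Milman (see [14]), and bound time averages in the manner of Kipnis and Varadhan [15]. Bizeul and Klartag [16] relate polynomial degree to the description length of Lipschitz functions. Our hard instances are built from the spherical $p$-spin Gaussian field.

| Paper | Access to $F_i$ | Randomness influencing the messages | Communication |
|---|---|---|---|
| [1, 4] | gradients | $\tilde O(d^2)$ Gaussian variables | polynomial |
| [7], run by the server | gradients | $\tilde O(d^{3/2})$ Gaussian variables | polynomial |
| **This paper** | values, gradients | $\frac12d\log_2d+O(d)$ bits, optimal | polynomial |
| **This paper** | unrestricted | $(\frac14+o(1))d\log_2d$ bits, optimal | polynomial |
| **This paper** | unrestricted | $a\,d\log_2d$ bits, $0\le a<\frac14$ | $\exp(d^{1/2-2a+o(1)})$, optimal |

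*Table 1: Sampling under LSI, with the accuracy, the condition number and $n$ fixed.*

### 1.2 Contributions

- We determine the trade-off between shared randomness and communication for every seed length, up to a factor $\log d$ in the exponent (Theorem 1).
- We deduce the sharp constant $\frac14$ in the seed length required for polynomial communication (Corollary 1).
- We show that the constant is $\frac12$ for first-order algorithms (Theorem 2). The lower bound applies to every variant of Langevin-MARINA with compressed or pseudorandom noise.

### 1.3 Paper organization

Section 2 states the problem, and Section 3 defines the protocols. Section 4 presents our algorithm and main results. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mathematical problem

A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\pi_V\propto e^{-V}$, and $\gamma$ for the standard Gaussian measure. The target is
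$$\pi=\pi_F,\qquad F=\frac1n\sum_{i=1}^nF_i .$$
We fix a condition number $\kappa\ge2$ and an accuracy $\varepsilon\in(0,1/100]$. **Throughout, $d$ is sufficiently large in terms of $\kappa$ and $\varepsilon$.** The positive constants $c,C,C_0,\dots$ are absolute, while $c_\kappa,C_\kappa$ depend only on $\kappa$.

### 2.2 Sampling and Optimal Transport

Let $H_\pi(\nu)=\int\log\frac{\nu}{\pi}\,d\nu$ and $J_\pi(\nu)=\int\|\nabla\log\frac\nu\pi\|^2d\nu$. We say that $\pi$ satisfies LSI with constant $\mu$ if $H_\pi\le J_\pi/(2\mu)$.

**Assumption 1.** Each $F_i$ is $L$-smooth, with $F_i(0)=0$ and $\|\nabla F_i(0)\|\le\sqrt{Ld}$. The target satisfies LSI with constant $L/\kappa$.

The gradient bound roughly locates the target, which any finite protocol needs. The problem is scale invariant, so we take $L=1$ unless stated otherwise.

If $\pi$ satisfies LSI with constant $1/K$, and $P_t$ is its Langevin semigroup, then the following hold [17, 18].

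- *Talagrand and Poincaré:* $W_2^2(\nu,\pi)\le2KH_\pi(\nu)$ and $\operatorname{Var}_\pi g\le K\,\mathbb E_\pi\|\nabla g\|^2$.
- *Herbst:* $\mathbb E_\pi e^{s(g-\mathbb E_\pi g)}\le e^{Ks^2/2}$ for $1$-Lipschitz $g$.
- *Entropy decay:* $H_\pi(\nu P_t)\le e^{-2t/K}H_\pi(\nu)$.
- *Hypercontractivity:* $\|P_tg\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)}$ for $q=1+e^{2t/K}$.
- *Stability:* an $a$-Lipschitz map multiplies $K$ by at most $a^2$, and convolution with $\mathcal N(0,sI)$ adds at most $s$.

## 3 Federated learning with limited shared noise

### 3.1 Example: Langevin-MARINA

Langevin-MARINA iterates $x_{k+1}=x_k-hg_k+\sqrt{2h}Z_{k+1}$. The estimator $g_k$ is assembled from compressed gradient differences, which the devices compute at the iterates. Every Gaussian vector except the last therefore influences a message, whether it is broadcast or regenerated locally. The next definition counts this randomness.

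### 3.2 Seeded protocols

**Definition 1.** An *$(r,B)$-protocol* starts from a uniform seed $s\in\{0,1\}^r$ known to everyone. The devices upload at most $B$ bits in total, and the server relays them. The seed and the transcript determine who speaks next and when to stop. Each bit is a function of the seed, the transcript and the sender's loss. Finally, the server draws its output from a law $Q_{s,m}$ determined by the seed and the complete transcript $m$.

The protocol is *accurate* if its output law is within $\varepsilon$ of $\pi$ in total variation whenever Assumption 1 holds. Let $B(r)$ be the least $B$ for which an accurate $(r,B)$-protocol exists.

All coins that affect messages count towards $r$, including those behind compressed noise. Any other broadcast by the server is redundant, since the devices can compute it themselves.

**Definition 2.** A protocol is *first-order with $N$ evaluations* if the devices access their losses only through pairs $(F_i(x),\nabla F_i(x))$, at no more than $N$ adaptively chosen points in total.

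### 3.3 Estimating a distribution without a seed

Our algorithm uses a deterministic subroutine whose cost decreases with the uncertainty $\beta$ about the Hessian.

**Proposition 1.** *Let $\mathcal V$ be a known family of $1$-smooth potentials $V$ such that $\|\nabla V(0)\|\le d$ and $\pi_V$ satisfies LSI with constant $1/\kappa$. Suppose that any two members differ by a $\beta$-smooth function, where $0<\beta\le2$. Let device $i$ hold a $1$-smooth $V_i$ with $\|\nabla V_i(0)\|\le d$, and suppose $V=\frac1n\sum_iV_i\in\mathcal V$.*

*For $\eta\in[1/d,1]$, there is a deterministic protocol with $n\,d^{C_\kappa(1+\beta\sqrt d/\eta)}$ bits that finds $\hat V\in\mathcal V$ with*
$$H_{\pi_V}(\pi_{\hat V})+H_{\pi_{\hat V}}(\pi_V)\le\eta^2 .$$

Applied to $F$ itself, this costs $n\,d^{O(\sqrt d)}$ bits. Zooming in by a factor $\sqrt h$ multiplies $\beta$ by $h$. We use the seed to decide where to zoom in.

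## 4 The seeded lattice sampler

Fix $h\in[d^{-2},1/8]$. For $y\in\mathbb Z^d$, define
$$b(u)=\frac{u^2}4+\log\sum_{j\in\mathbb Z}e^{-(u-j)^2/4},\qquad V_y(z)=F\big(\sqrt h(y+z)\big)+\sum_{j=1}^db(z_j),\qquad Z_y=\int e^{-V_y}.$$
Let $w(y)\propto Z_y$. Since $\sum_{j\in\mathbb Z}e^{-b(u-j)}=1$, we have the exact decomposition
$$y\sim w,\quad z\sim\pi_{V_y}\quad\Longrightarrow\quad\sqrt h\,(y+z)\sim\pi. \tag{1}$$

Set $\eta=\varepsilon/10$, $R=C_0\kappa\sqrt d$ and $\mathcal S=\{y\in\mathbb Z^d:\sqrt h\|y\|\le R\}$, where $C_0$ is a large constant. A *local routine* is a deterministic protocol that, given $y\in\mathcal S$, returns a number $\ell(y)\in\eta\mathbb Z$ and a law $\nu_y$ with
$$|\ell(y)-\log Z_y|\le2\eta,\qquad\|\nu_y-\pi_{V_y}\|_{TV}\le\eta. \tag{2}$$

**Algorithm 1** (Seeded lattice sampler)

1. **Input:** a local routine, a number of steps $M$, and a fixed table of $2^r$ random tapes.
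2. The seed selects a tape. It contains a starting point $y_0$ and the coins for $M$ steps.
3. All parties run the lazy nearest-neighbour Metropolis chain on $\mathbb Z^d$ with weights $e^{\ell(y)}$, calling the local routine to obtain $\ell$. If $y_0$ or a proposal lies outside $\mathcal S$, they abort and output $0$.
4. The server privately draws $z\sim\nu_{y_M}$.
5. **Return:** $\sqrt h\,(y_M+z)$.

The routine returns the same $\ell(y)$ at every visit. Its errors therefore perturb the stationary law once and do not accumulate along the chain.

**Proposition 2.** *If $r\ge\frac d2\log_2(C_1\kappa^2/h)$, then there are $M\le d^5$ and a table, both independent of the losses, for which Algorithm 1 is accurate with any local routine.*

Combining the two propositions gives the upper bound in our main result.

**Theorem 1.** *For all $n\ge1$ and $r\ge0$,*
$$\varepsilon^2e^{c\,\Gamma}-1\;\le\;B(r)\;\le\;n\,d^{C_\kappa(1+\Gamma)},\qquad\text{where}\quad\Gamma=\frac{\sqrt d}{\varepsilon}\,4^{-r/d}.$$
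*If $\Gamma\le\kappa^{-2}$, then $B(r)\le n\,d^C$. The lower bound holds even if all devices have the same strongly convex loss.*

Substituting values of $r$ gives the following.

**Corollary 1.** *Let $n$ be at most polynomial in $d$.*

1. *If $r=\lfloor a\,d\log_2d\rfloor$ with $0\le a<\frac14$, then $B(r)=\exp(d^{1/2-2a+o(1)})$.*
2. *Polynomial communication is possible if $r\ge\frac d2\log_2(\kappa^2\sqrt d/\varepsilon)$.*
3. *Polynomial communication requires $r\ge\frac d2\log_2\frac{\sqrt d}{\varepsilon\log d}-O(d)$.*

In particular, with a total of $O(1)$ random bits per coordinate, the cost is still $e^{\Omega(\sqrt d)}$.

The subroutine of Proposition 1 transmits integrals of the gradients. Algorithms that only evaluate gradients at points need twice as many random bits.

**Theorem 2.** *Every accurate first-order protocol with $r$ random bits and $N\ge1$ evaluations satisfies*
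$$r+\log_2N\ge\frac d2\log_2\frac{c\,d}{\varepsilon},$$
*whatever its communication. Conversely, if $r\ge\frac d2\log_2(C\kappa^2d/\varepsilon)$, there is an accurate first-order protocol with $n\,d^C$ evaluations and bits.*

To leading order, both thresholds equal $\frac d2\log_2(1/h)$, where $h$ is the variance per coordinate of the noise that the server keeps to itself. This variance is about $\varepsilon/d$ for first-order protocols and about $\varepsilon/\sqrt d$ in general.

## 5 Conclusion

With polynomial communication, the noise of an entire run can be compressed to $(\frac14+o(1))\log_2d$ bits per coordinate, and no further. For first-order methods the limit is $\frac12\log_2d+O(1)$.

Our upper bounds are information-theoretic. The table is not explicit, and Proposition 1 does not bound computation. It would be useful to reach either threshold in polynomial time. Theorem 1 also leaves a factor $\log d$ in the exponent. Finally, its constant $C_\kappa$ is $O(\kappa^2)$ once $r\ge Cd\log\kappa$, but our proof gives only $\kappa^{O(\kappa)}$ for shorter seeds.

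## A Proofs

For a random vector, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The Langevin diffusion for $V$ is $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$.

### A.1 Proof of Proposition 1

We need three lemmas. The first is standard.

**Lemma 1.** *Let $V$ be $1$-smooth with $\|\nabla V(0)\|\le G$, where $G\ge\sqrt d$, and let $\pi_V$ satisfy LSI with constant $1/\kappa$. Then $H_{\pi_V}(\gamma)\le5\kappa G^2$, and $\|X\|_2\le4\kappa G$ for $X\sim\pi_V$. With $T=1+\frac\kappa2\log(128\kappa)$, every law $\rho$ satisfies*
$$W_2(\rho P_T,\pi_V)\le\tfrac18W_2(\rho,\pi_V).$$

*Proof.* We have $J_{\pi_V}(\gamma)=\mathbb E_\gamma\|\nabla V(x)-x\|^2\le9G^2$. LSI and Talagrand's inequality give the first two claims.

If $X$ starts at $x$, then $X_t+(1-t)(y-x)$ starts at $y$ and equals $X_1$ at time $1$. On $[0,1]$, its drift differs from the Langevin drift by at most $2\|x-y\|$. Girsanov's theorem gives $H_{\delta_yP_1}(\delta_xP_1)\le\|x-y\|^2$. By convexity, $H_{\pi_V}(\rho P_1)\le W_2^2(\rho,\pi_V)$. Entropy decay and Talagrand's inequality finish the proof. ∎

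**Lemma 2.** *Let $\rho$ be the law of $Y+\sqrt{2\tau}Z$, where $Z\sim\gamma$ is independent of $Y$ and $\tau\le1$. Suppose that $\rho$ satisfies LSI with constant $1/K$, where $K\ge1$. For $0<\lambda\le1/(4\tau)$, there is an orthogonal projection $\Pi$ on $L^2(\rho)$, of rank at most $4(4dK/\tau)^{K\lambda}$, such that all Lipschitz $g,u$ satisfy*
$$|\langle g,u\rangle|\le\|\Pi g\|_2\|u\|_2+\lambda^{-1}\|\nabla g\|_2\|\nabla u\|_2. \tag{3}$$

*Proof.* Let $\Pi$ be the spectral projection on $[0,\lambda]$ of the operator associated with the form $\int\|\nabla g\|^2d\rho$. Then $\|g-\Pi g\|_2^2\le\lambda^{-1}\|\nabla g\|_2^2$, which gives (3).

Put $q=4dK/\tau$. Any $g$ in the range of $\Pi$ equals $P_t\tilde g$ with $\|\tilde g\|_2\le e^{\lambda t}\|g\|_2$. Hypercontractivity therefore gives $\|g\|_q^2\le q^{K\lambda}\|g\|_2^2$.

Write $\bar g(y)=\mathbb Eg(y+\sqrt{2\tau}Z)=\langle g,p_y\rangle$, where $p_y$ is the density of $\mathcal N(y,2\tau I)$ relative to $\rho$. Let $\phi_1,\dots,\phi_N$ be orthonormal in the range of $\Pi$. Hölder's inequality and interpolation between $L^1$ and $L^2$ give
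$$\sum_j\bar\phi_j(y)^2=\sup_{g\in\operatorname{span}(\phi_j),\ \|g\|_2=1}\bar g(y)^2\le q^{K\lambda}\|p_y\|_2^{4/q}. \tag{4}$$

Let $m=\mathbb EY$. Herbst's bound for linear functions passes from $\rho$ to $Y$ by Jensen's inequality. Hence $\mathbb E\|Y-m\|^2\le Kd$. Integrating that bound over a Gaussian linear function gives $\mathbb Ee^{a\|Y-m\|^2}\le(1-2aK)^{-d/2}$ for $0\le a<1/(2K)$. Jensen's inequality also gives
$$\rho(x)\ge(4\pi\tau)^{-d/2}\exp\Big(-\frac{\|x-m\|^2+Kd}{4\tau}\Big),\qquad\text{so}\qquad\|p_y\|_2^2\le\exp\Big(\frac{Kd}{4\tau}+\frac{\|y-m\|^2}{2\tau}\Big).$$
Consequently $\mathbb E\|p_Y\|_2^{4/q}\le e^{1/8}(1-\frac1{2d})^{-d/2}\le2$.

The Gaussian Poincaré inequality, applied conditionally on $Y$, gives $\mathbb E\bar\phi_j(Y)^2\ge1-2\tau\lambda\ge\frac12$. Averaging (4) yields $N\le4q^{K\lambda}$. ∎

From now on, let $\delta=\eta e^{-6T}/45$ and $N_*=d^{C_\kappa(1+\beta\sqrt d/\eta)}$.

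**Lemma 3.** *Let $U_0,U\in\mathcal V$, and let $X$ be the Langevin diffusion for $U$ started from $\pi_{U_0}$. There are at most $N_*$ linear functionals, depending only on $U_0$ and $U$ and bounded by $C_\kappa d$ on each $V_i$, with the following property. If $U',U''\in\mathcal V$ agree on each functional up to $2/N_*$, then $v=\nabla U'-\nabla U''$ satisfies*
$$\sup_{t\le T}\Big\|\int_0^tv(X_s)\,ds\Big\|_2\le\delta .$$

*Proof.* Let $\xi_k$ be the Euler scheme for $X$ with step $\tau=c_\kappa\delta^2/d^2$, using the same starting point and Brownian motion. Lemma 1 and Grönwall's inequality give, up to time $T$,
$$\|X_s\|_2+\|\xi_k\|_2\le C_\kappa d,\qquad\|X_s-\xi_k\|_2\le C_\kappa d\sqrt\tau\quad\text{if }|s-k\tau|\le\tau .$$
The field $v$ is $2$-Lipschitz and $\|v(0)\|\le2d$. For small $c_\kappa$, it therefore suffices to prove that $\|\tau\sum_{k=1}^mv(\xi_k)\|_2\le\delta/2$ whenever $m\tau\le T$.

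By stability, the law $\rho_k$ of $\xi_k$ satisfies LSI with $K=e^{2T}(\kappa+2T)$. For $1\le k\le T/\tau$, apply Lemma 2 to $\rho_k$ with
$$\lambda=7\beta\sqrt{Td}/\delta\le1/(4\tau),$$
and call the projection $\Pi_k$. Our functionals are $V\mapsto\int\phi\,\partial_jV\,d\rho_k$, over all $k$, all coordinates $j$, and all $\phi$ in an orthonormal basis of the range of $\Pi_k$. There are at most $N_*$ of them, and Cauchy–Schwarz bounds each by $C_\kappa d$.

Let $g$ be a coordinate of $v$. It is $\beta$-Lipschitz, and $\|\Pi_kg\|_2\le2N_*^{-1/2}$. Define
$$A=\tau\sum_{k=1}^mg(\xi_k),\qquad u_k(x)=\mathbb E\Big[\tau\sum_{l=k+1}^mg(\xi_l)\,\Big|\,\xi_k=x\Big].$$
With $\psi=\tau g+u_{k+1}$, we have $u_k(x)=\mathbb E\psi(x-\tau\nabla U(x)+\sqrt{2\tau}Z)$. Gaussian integration by parts gives, almost everywhere,
$$\|\nabla u_k(x)\|^2\le\frac{(1+\tau)^2}{2\tau}\operatorname{Var}\big(\psi(\xi_{k+1})\mid\xi_k=x\big).$$
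The variables $\psi(\xi_{k+1})-u_k(\xi_k)$ are increments of the Doob martingale of $A$. Since $(1+\tau)^2\le2$, summing gives
$$\tau\sum_k\|\nabla u_k\|_{L^2(\rho_k)}^2\le\mathbb EA^2.$$
Now expand the square, and use (3), $\tau\le1/\lambda$ and Cauchy–Schwarz:
$$\mathbb EA^2=\tau\sum_k\langle g,\tau g+2u_k\rangle_{L^2(\rho_k)}\le\frac{C_\kappa d}{\sqrt{N_*}}+\frac{T\beta^2}{\lambda^2}+\frac{2\beta\sqrt T}\lambda(\mathbb EA^2)^{1/2}.$$
Thus $\mathbb EA^2\le6T\beta^2/\lambda^2+C_\kappa dN_*^{-1/2}$. The sum over the $d$ coordinates is at most $6\delta^2/49+C_\kappa d^2N_*^{-1/2}$. This is at most $\delta^2/4$ when the constant in $N_*$ is large enough. ∎

**The protocol.** The parties maintain a set of candidates, initially $\mathcal V$. In a *round*, the devices report the functionals of Lemma 3 to precision $1/N_*$. A candidate is discarded if it differs from some reported average by more than $1/N_*$. By linearity, $V$ always survives.

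Rounds are grouped into *phases*. Each phase fixes a current candidate $U_0$, and each of its rounds uses $U_0$ and a current candidate $U$. These choices follow a fixed rule.

**One phase.** For each candidate $U'$, let $X^{U'}$ be its Langevin diffusion. All these processes share the Brownian motion and the starting point $X_0\sim\pi_{U_0}$. Let $a_j(t)$ be the supremum of $\|X_t^{U'}-X_t^{U''}\|_2$ over the candidates remaining after $j$ rounds. For two survivors of round $j+1$, with $v=\nabla U'-\nabla U''$,
$$X_t^{U''}-X_t^{U'}=\int_0^t\big[\nabla U'(X_s^{U'})-\nabla U'(X_s^{U''})\big]ds+\int_0^t\big[v(X_s^{U''})-v(X_s^U)\big]ds+\int_0^tv(X_s^U)\,ds .$$
Hence $a_{j+1}(t)\le\delta+3\int_0^ta_j(s)\,ds$. The numbers $\bar a_j=\sup_{t\le T}e^{-6t}a_j(t)$ therefore satisfy $\bar a_{j+1}\le\delta+\bar a_j/2$, and $\bar a_0\le C_\kappa d$. We end the phase after $C_\kappa\log d$ rounds, at which point
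$$\sup_{t\le T}a_j(t)\le3e^{6T}\delta=\eta/15=:\delta'. \tag{5}$$

**Several phases.** Let $\Delta$ be the $W_2$-diameter of the candidate measures at the start of a phase. By Lemma 1, the law of $X_T^{U'}$ is within $\Delta/8$ of $\pi_{U'}$. By (5), the diameter at the end of the phase is at most $\Delta/4+\delta'$. After $C_\kappa\log d$ phases it is at most $2\delta'$. We run one more phase and return any survivor $\hat V$. The total cost is as claimed.

**Accuracy.** Let $Y$ and $\hat Y$ be stationary diffusions for $V$ and $\hat V$, driven by the Brownian motion of the last phase. Couple each starting point to be within $2\delta'$ of $X_0$ in $L^2$. Grönwall's inequality and (5) show that $D_t=Y_t-\hat Y_t$ satisfies $\|D_t\|_2\le(4e+1)\delta'\le12\delta'$ on $[0,1]$. By smoothness,
$$\begin{aligned}\frac12\frac d{dt}\|D_t\|^2&=\langle\nabla V(Y_t),\hat Y_t-Y_t\rangle+\langle\nabla\hat V(\hat Y_t),Y_t-\hat Y_t\rangle\\&\ge(V-\hat V)(\hat Y_t)-(V-\hat V)(Y_t)-\|D_t\|^2 .\end{aligned}$$
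The expectation of $(V-\hat V)(\hat Y_t)-(V-\hat V)(Y_t)$ is exactly $H_{\pi_V}(\pi_{\hat V})+H_{\pi_{\hat V}}(\pi_V)$. Integrating over $[0,1]$ bounds this sum by $\frac32(12\delta')^2\le\eta^2$. ∎

### A.2 Proof of Proposition 2

Let $X\sim\pi$ and $U=X/\sqrt h$. Given $U=u$, draw $Y\in\mathbb Z^d$ from
$$p(y\mid u)=\prod_je^{-b(u_j-y_j)}\;\propto\;e^{\langle u,y\rangle/2-\|y\|^2/4}.$$
Then $Y\sim w$. For the analysis, set $\ell(y)=\log Z_y$ outside $\mathcal S$, and let $\hat w\propto e^\ell$. By (2), $e^{-4\eta}\le\hat w/w\le e^{4\eta}$. We first study the chain with truly random coins and no abort.

**Spectral gap.** For bounded $g$, the function $G(u)=\mathbb E[g(Y)\mid u]$ has gradient $\frac12\operatorname{Cov}(g(Y),Y\mid u)$. Since $\operatorname{Cov}(Y\mid u)\preceq CI$, we have $\|\nabla G(u)\|^2\le C\operatorname{Var}(g(Y)\mid u)$. The law of total variance and the Poincaré inequality for $U$ give
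$$\operatorname{Var}_wg\le(1+C\kappa/h)\,\mathbb E\operatorname{Var}(g(Y)\mid U).$$

Each factor of $p(\cdot\mid u)$ is a discrete Gaussian. The mass beyond any edge, on the side away from the centre, is at most $C$ times the smaller weight at that edge. Cheeger's inequality and tensorization therefore give
$$\operatorname{Var}(g(Y)\mid u)\le C\sum_{y\sim y'}\min\{p(y\mid u),p(y'\mid u)\}\,(g(y)-g(y'))^2,$$
where the sum runs over lattice edges. The average of the minimum over $u$ is at most $\min\{w(y),w(y')\}$. Replacing $w$ by $\hat w$ costs a constant factor.

The lazy Metropolis chain has Dirichlet form $\frac1{4d}\sum_{y\sim y'}\min\{\hat w(y),\hat w(y')\}(g(y)-g(y'))^2$. Its spectral gap is thus at least $ch/(\kappa d)$.

**Mixing.** Draw $X_0\sim\mathcal N(0,I/2)$ and $y_0\sim p(\cdot\mid X_0/\sqrt h)$. Assumption 1 gives $|F(x)|\le d/2+\|x\|^2$. Together with $H_\pi(\gamma)\le5\kappa d$ from Lemma 1, this gives $\log\int e^{-F}\le C\kappa d$. Hence $\mathcal N(0,I/2)\le e^{C\kappa d}\pi$.

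It follows that the law of $y_0$, and of every later state, is at most $e^{C\kappa d}\hat w$. After
$$M=\big\lceil C(\kappa d/h)(\kappa d+\log(1/\eta))\big\rceil\le d^5$$
steps, the law is within $\eta$ of $\hat w$.

**Aborting.** Lemma 1 and Herbst's bound give $\mathbb P(\|X\|>4\kappa\sqrt d+a)\le e^{-a^2/(2\kappa)}$. Also $\mathbb Ee^{\|Y-U\|^2/8}\le C^d$. For large $C_0$, these imply
$$w\big(\sqrt h\|y\|>R-1\big)\le e^{-cC_0^2\kappa d}.$$
An abort requires a visit to this set. Its probability is at most $(M+1)e^{C\kappa d-cC_0^2\kappa d}\le\eta$.

**The table.** Let $\omega$ consist of $y_0$ and all the coins. Its law does not depend on the losses. The outcome of step 3 lies in $\mathcal S\cup\{\text{abort}\}$ and is a function of $\omega$ and $\ell|_{\mathcal S}$ alone.

Poisson summation gives
$$\sum_je^{-(u-j)^2/4}=2\sqrt\pi\Big(1+2\sum_{j\ge1}e^{-4\pi^2j^2}\cos2\pi ju\Big).$$
So $b'(0)=0$ and $0.49\le b''\le0.51$. Thus every $V_y$ is $\frac14$-strongly convex and $1$-smooth. For $y\in\mathcal S$, both $|V_y(0)|$ and $\|\nabla V_y(0)\|^2$ are $O(\kappa^2d)$, so $|\log Z_y|=O(\kappa^2d)$. There are therefore at most $d^{2|\mathcal S|}$ possible functions $\ell|_{\mathcal S}$.

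Draw $2^r$ independent copies of $\omega$. For a given $\ell|_{\mathcal S}$ and a given set of outcomes, the empirical frequency differs from the true probability by more than $\eta$ with probability at most $2e^{-2\cdot2^r\eta^2}$. If $2^r\ge d|\mathcal S|$, then
$$d^{2|\mathcal S|}\cdot2^{|\mathcal S|+1}\cdot2e^{-2\cdot2^r\eta^2}<1 .$$
Hence one table changes the law of the outcome by at most $\eta$ for all losses simultaneously.

The unit cubes centred on $\mathcal S$ lie in a ball of radius $R/\sqrt h+\sqrt d$. Comparing volumes gives $d|\mathcal S|\le(C_1\kappa^2/h)^{d/2}$, so the assumed seed length suffices.

The table, the abort, the mixing and the law $\nu_y$ each contribute an error of at most $\eta$. Also $\|\hat w-w\|_{TV}\le4\eta$. By (1), the total error is at most $8\eta\le\varepsilon$. ∎

### A.3 Proof of Theorem 1: upper bound

For $y\in\mathcal S$, apply Proposition 1 to the family of all possible $V_y$. Its members are $1$-smooth and $\frac14$-strongly convex, and satisfy $\|\nabla V_y(0)\|\le\sqrt d+R\le d$. Their differences are $2h$-smooth. The condition number is $4$, so the constants are absolute. With $n\,d^{C(1+h\sqrt d/\varepsilon)}$ bits, we obtain $\nu_y$ such that $H_{\pi_{V_y}}(\nu_y)\le\eta^2$. Moreover,
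$$\log Z_y=-\int(V_y+\log\nu_y)\,d\nu_y+H_{\pi_{V_y}}(\nu_y).$$
Each device sends $\int F_i(\sqrt h(y+z))\,d\nu_y(z)$ to precision $\eta/2$, using $O(\log d)$ bits. Rounding the resulting estimate to $\eta\mathbb Z$ and applying Pinsker's inequality gives (2).

Take $h=\max\{C_1\kappa^24^{-r/d},\ \varepsilon/\sqrt d\}$. If $h\le1/8$, Proposition 2 gives $B(r)\le n\,d^{C(1+\kappa^2\Gamma)}$. This case includes $\Gamma\le\kappa^{-2}$.

If $h>1/8$, then $\sqrt d/\varepsilon\le8C_1\kappa^2\Gamma$. We ignore the seed, apply Proposition 1 to $F$ with $\beta=2$ and accuracy $\varepsilon$, and output a sample from $\pi_{\hat V}$. ∎

### A.4 Proof of Theorem 1: lower bound

We use Wells's extension theorem, in the form of [19, Theorem 3.4].

**Lemma 4.** *Let $E\subset\mathbb R^d$, $f:E\to\mathbb R$ and $G:E\to\mathbb R^d$. Suppose that for all $x,y\in E$,*
$$f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|G(x)-G(y)\|^2. \tag{6}$$
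*Then $f$ extends to a $\Lambda$-smooth function on $\mathbb R^d$ whose gradient on $E$ is $G$.*

Conversely, every $\Lambda$-smooth function satisfies (6).

We take $L=5/4$ and give every device the loss $\|x\|^2/2-f(x)$, where $f$ is $\frac14$-smooth with $f(0)=0$ and $\nabla f(0)=0$. This loss is $\frac34$-strongly convex, so Assumption 1 holds. The target is proportional to $e^f\gamma$. Since $|f(x)|\le\|x\|^2/8$, Cauchy–Schwarz gives, for every Borel set $E$,
$$\int_Ee^f\,d\gamma\le\big(2^{d/2}\gamma(E)\big)^{1/2}. \tag{7}$$
Put $\alpha=20\varepsilon$ and $k=\lfloor c_0\sqrt d/\varepsilon\rfloor$, where $c_0$ is a small constant.

**Step 1: a random field.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Let $W$ be a standard Gaussian tensor, and set
$$\Phi(x)=\chi\Big(\frac{\|x\|}{\sqrt d}\Big)\Big(\frac x{\|x\|}\Big)^{\otimes k},\qquad g(x)=\langle W,\Phi(x)\rangle .$$
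We claim that
$$\|D^j\Phi\|\le C(k/d)^{j/2}\qquad(0\le j\le3). \tag{8}$$
For $\|x\|\ge\sqrt d/4$ and a unit vector $u$, let $\psi(s)=(x+su)/\|x+su\|$. Then $\|\psi^{(j)}(0)\|\le Cd^{-j/2}$, and
$$\|(\psi^{\otimes k})^{(j)}(0)\|^2=\partial_s^j\partial_t^j\langle\psi(s),\psi(t)\rangle^k\big|_{s=t=0}.$$
The inner product equals $1$ at the origin, and its first derivatives vanish there. Each nonzero term of the Leibniz expansion therefore has at most $j$ differentiated factors. The sum is at most $Ck^jd^{-j}$. The product rule and polarization give (8).

**Step 2: the field is smooth around most points.** Define the random closed set
$$A=\Big\{x:\ |g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\frac{C_2k}{\sqrt d}\|y-x\|^2\ \text{ for all }y\Big\}.$$
We claim that $\mathbb P(x\notin A)\le e^{-d}$ for every $x$, if $C_2$ is large.

Let $\Psi(z)=\Phi(x+\sqrt{d/k}\,z)$. By (8), its derivatives up to order three are bounded by $C$. For $a>0$ and $\|u\|\le1$, consider
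$$a^{-2}\big[\Psi(au)-\Psi(0)-aD\Psi(0)u\big].$$
For $a\le1$, this equals $\int_0^1(1-s)D^2\Psi(sau)[u,u]\,ds$, which is bounded and $C$-Lipschitz in $(a,u)$. For $a\ge1$, direct differentiation shows that it is bounded and $C$-Lipschitz in $(1/a,u)$.

By the Sudakov–Fernique inequality, the supremum of its absolute inner product with $W$ has mean at most $C\sqrt d$. Gaussian concentration bounds this supremum by $C_2\sqrt d$ with probability at least $1-e^{-d}$. Rescaling proves the claim.

With probability tending to one, $0\in A$ and $\gamma(A^c)\le de^{-d}$. Choose $c_0$ so that $\alpha C_2k/\sqrt d\le1/8$. For $x,y\in A$ and all $z$,
$$\alpha g(y)+\langle\alpha\nabla g(y),z-y\rangle-\tfrac18\|z-y\|^2\le\alpha g(z)\le\alpha g(x)+\langle\alpha\nabla g(x),z-x\rangle+\tfrac18\|z-x\|^2 .$$
Minimizing the difference of the outer expressions over $z$ gives (6) with $\Lambda=1/4$. Lemma 4 provides an admissible $f$ equal to $\alpha g$ on $A$. Let $\pi_W\propto e^f\gamma$.

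**Step 3: the target is correlated with the field.** For independent $X,X'\sim\gamma$, the conditional covariance matrix of $(g(X),g(X'))$ tends to the identity in probability as $d\to\infty$. Its entries are bounded by $1$. Computing two moments shows that
$$\int\varphi(g)\,d\gamma\to\mathbb E\varphi(\mathcal N(0,1))\quad\text{in probability},$$
for every continuous $\varphi$ of at most exponential growth.

Let $\theta(u)=\max\{-1,\min\{u,1\}\}$, and take $\varphi(u)=e^{\alpha u}$, $\theta(u)e^{\alpha u}$ and $e^{2\alpha u}$. The integrals of $e^f$ and $e^{\alpha g}$ over $A^c$ tend to zero, by (7) and Cauchy–Schwarz. Therefore $\pi_W(A^c)\to0$, and
$$\int\theta(g)\,d\pi_W\to\mathbb E\theta(\mathcal N(\alpha,1))\ge0.47\alpha,\qquad\int_A\Big(\frac{\pi_W}\gamma\Big)^2d\gamma\to e^{\alpha^2}<2 .$$
The lower bound holds because the derivative of $a\mapsto\mathbb E\theta(\mathcal N(a,1))$ is $\mathbb P(|\mathcal N(a,1)|<1)\ge0.47$ on $[0,1]$. Thus, on an event of probability at least $1/2$,
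$$\int\theta(g)\,d\pi_W\ge8\varepsilon,\qquad\big(\pi_W-\tfrac4\varepsilon\gamma\big)_+(\mathbb R^d)\le\varepsilon. \tag{9}$$

**Step 4: a short seed forces spread-out outputs.** Consider an accurate $(r,B)$-protocol. Truncate its output laws by setting
$$Q'_{s,m}=Q_{s,m}\wedge\big(2^r\tfrac4\varepsilon\gamma\big),\qquad Y_{s,m}(W)=\int\theta(g)\,dQ'_{s,m}.$$
The measures $Q'_{s,m}$ do not depend on $W$.

Fix $W$ in the event of Step 3, and let $m(s)$ be the transcript for seed $s$. Put $\nu=2^{-r}\sum_sQ_{s,m(s)}$ and $\nu'=2^{-r}\sum_sQ'_{s,m(s)}$. Truncation is subadditive, so $\nu\ge\nu'\ge\nu\wedge\frac4\varepsilon\gamma$. By accuracy and (9), the measure $\nu-\nu'$ has mass at most $2\varepsilon$. Hence $\int\theta(g)\,d\nu'\ge8\varepsilon-2\varepsilon-2\varepsilon=4\varepsilon$. Taking expectations over $W$ gives
$$2^{-r}\sum_s\mathbb E\max\{0,\max_mY_{s,m}\}\ge2\varepsilon. \tag{10}$$

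**Step 5: spread-out measures have little correlation with the field.** Each $Y_{s,m}$ has mean zero, since $\theta$ is odd. It is $\sqrt v$-Lipschitz in $W$ whenever
$$v\ge\iint|\langle\Phi(x),\Phi(y)\rangle|\,dQ'_{s,m}(x)\,dQ'_{s,m}(y).$$
To see this, write $\int|\langle W-\tilde W,\Phi\rangle|\,dQ'_{s,m}$ as $\langle W-\tilde W,\int\sigma\Phi\,dQ'_{s,m}\rangle$ for a sign function $\sigma$.

For a fixed unit vector and $y\sim\gamma$, the squared cosine of their angle has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$. So the absolute cosine exceeds $q$ with probability at most $(1-q^2)^{(d-1)/2}$. The double integral is therefore at most
$$q^k+2^r\tfrac4\varepsilon(1-q^2)^{(d-1)/2}.$$
Choose $1-q^2=\frac1{16}4^{-r/(d-1)}$. The second term becomes $\frac4\varepsilon4^{-(d-1)}\le e^{-k/32}$. We may thus take
$$v=2\exp\Big(-\frac k{32}\,4^{-r/(d-1)}\Big).$$

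Each seed has at most $2^B$ complete transcripts. Gaussian concentration bounds the left side of (10) by $\sqrt{2v\log(2^B+1)}\le\sqrt{2v(B+1)}$. Hence
$$B+1\ge\varepsilon^2\exp\Big(\frac k{32}\,4^{-r/(d-1)}\Big).$$
If $r\le d(d-1)$, then $4^{-r/(d-1)}\ge\frac144^{-r/d}$, and the claim follows. For larger $r$, we have $\Gamma\le1$ and the claim is trivial. ∎

### A.5 Proof of Theorem 2

**Lower bound.** We keep the normalization of Section A.4, with $\alpha=20\varepsilon\le1/5$. Run the protocol on the losses $\|x\|^2/2$ with every seed. Let $P$ consist of the origin and all evaluation points, so that $|P|\le2^rN+1$. Let $A$ be the set of points at distance at least $8\sqrt\alpha$ from $P$.

A ball of radius $a$ has Gaussian measure at most $(ea^2/d)^{d/2}$. Suppose that $2^rN<(cd/\varepsilon)^{d/2}$ for a small $c$. Then $\gamma(A^c)\le e^{-d}$.

Prescribe $f=0$ and $\nabla f=0$ on $P$. On $A$, prescribe the value and gradient of $\alpha\sin x_1$. Condition (6) with $\Lambda=1/4$ holds within each of these two sets. For a mixed pair at distance $a\ge8\sqrt\alpha$, it follows from
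$$\alpha+\alpha a/2+\alpha^2\le a^2/16 .$$
Lemma 4 gives an admissible $f$. On the losses $\|x\|^2/2-f$, every seed produces the same evaluations as before, so the output law is unchanged.

Under $\gamma$, the mean of $\sin x_1$ is zero. By (7), its mean under the new target tends to
$$\frac{\mathbb E_\gamma[\sin x_1\,\sinh(\alpha\sin x_1)]}{\mathbb E_\gamma\cosh(\alpha\sin x_1)}\ge\frac{\alpha(1-e^{-2})}{2\cosh\alpha}>8\varepsilon .$$
The two targets are thus more than $4\varepsilon$ apart in total variation. This contradicts accuracy.

**Upper bound.** Take $h=c\eta/d$. By Proposition 2, it suffices to give a first-order local routine.

Given $y\in\mathcal S$, each device evaluates $F_i$ and $\nabla F_i$ at $\sqrt h\,y$ and sends them to precision $d^{-3}$ per entry. Let $\hat V$ be $V_y$ with $F$ replaced by the resulting affine approximation, and let $\nu_y=\pi_{\hat V}$. The difference $D=V_y-\hat V$ satisfies
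$$|D(z)|\le\tfrac h2\|z\|^2+d^{-2}(1+\|z\|),\qquad\|\nabla D(z)\|\le h\|z\|+d^{-2}.$$
Both potentials are $\frac14$-strongly convex. Their gradients at the origin have norm at most $\sqrt h(\sqrt d+R+1)\le\sqrt d$. Hence $\mathbb E\|z\|^2\le Cd$ under both laws.

By Jensen's inequality, $\log Z_y-\log\int e^{-\hat V}$ lies between $-\mathbb E_{\nu_y}D$ and $-\mathbb E_{\pi_{V_y}}D$. Its absolute value is at most $C(hd+d^{-1})\le\eta$. We let $\ell(y)$ be $\log\int e^{-\hat V}$ rounded to $\eta\mathbb Z$. Finally, LSI gives
$$H_{\pi_{V_y}}(\nu_y)\le2\,\mathbb E_{\nu_y}\|\nabla D\|^2\le C(h^2d+d^{-4})\le\eta^2 .$$
So (2) holds, at a cost of $n$ evaluations and $O(nd\log d)$ bits per call. ∎
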